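# Reflectionless local limits and the birth of a cut in the continuum limit of the Toda lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Toda lattice with $N$ sites at times of order $N$, starting from a slowly varying profile. The profile is continuous and of bounded variation, with positive off-diagonal part. It need not be analytic and may have any number of wells. A variational problem attaches to each interior macroscopic position and each time a compact set $\mathcal K$ of positive measure and an open subset $\mathcal A$. We prove that every microscopic limit of the solution has its spectrum in $\mathcal K$ and is reflectionless on $\mathcal A$. At each time, $\mathcal K\setminus\mathcal A$ is a null set at all but countably many positions. At a position where it is null, every limit is finite-gap if $\mathcal K$ is a finite union of intervals. If instead $\mathcal K$ is an interval and a point, every limit is either constant or the soliton found at the birth of a cut in matrix models. The phases of the oscillations are not determined.

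## 1. Introduction

The recursion coefficients of a Hermitian matrix model depend on the couplings through the Toda hierarchy, and the large $N$ limit of the model is a continuum limit of the Toda lattice. Near a given index, the coefficients are expected to be constant if there is one cut, and quasi-periodic if there are several.

Eynard [11] found that this description fails when a new cut opens away from the old ones. The coefficients then show isolated bumps of order one. His picture was proved for analytic potentials in [4, 7, 17], and the same bumps occur at the soliton edge of the small dispersion KdV equation [8].

Constant, finite-gap and soliton Jacobi matrices are all *reflectionless*. Whitham's modulation theory assumes that slowly varying data evolve into a solution which locally belongs to this family [12, 22]. Our goal is to find out whether this is a general law of the continuum limit, including at transition points.

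Following Lax and Levermore [15], Deift and McLaughlin [9] obtained weak limits for the Toda lattice, for smooth profiles of restricted shape. Smooth data before the first shock are treated in [5]. Oscillations after the shock have been described rigorously for KdV with analytic single-well data [10], and for the Toda lattice with prescribed analytic spectral data [3]. To our knowledge, no previous result describes the oscillations for non-analytic profiles with several wells. There the spectral data are hard to control, because eigenvalues of different wells can be exponentially close.

**Here we prove the law for every continuous profile of bounded variation with positive off-diagonal part.** For each polynomial flow of the hierarchy, and at all macroscopic positions outside a countable set, every microscopic limit has a spectrum of positive measure and is reflectionless almost everywhere on it. Theorem 1 gives the precise statement, and also says what holds at the exceptional positions.

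The conclusion resembles Remling's theorem [19], which concerns one fixed half-line matrix with absolutely continuous spectrum. Our matrices are finite and vary with $N$, and the proof is different. Hermite's interpolation formula shows that, near a given energy, cutting the evolved lattice in two is almost the same as cutting the *initial* lattice at a suitable place. A wave packet crosses the initial cut without reflection, so it also crosses the evolved one. This link between transmission and Green functions is in the spirit of [6]. No asymptotics of individual eigenvalues are needed.

**Outline of the article:**

- Section 2 defines the lattice and its local limits.
- Section 3 introduces the variational problem and states the results.
- Section 4 studies the contact set of that problem.
- Section 5 obtains the exponential asymptotics of the orthogonal polynomials.
- Section 6 determines the local limits in each regime.
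- Section 7 concludes, and two appendices contain technical estimates.

## 2. Setting

Let $a,b:[0,1]\to\mathbb R$ be continuous and of bounded variation, with $a>0$. Put $a_k=a(k/N)$ and $b_k=b(k/N)$, and define the $N\times N$ matrix
$$J\delta_k=a_{k+1}\delta_{k+1}+b_k\delta_k+a_k\delta_{k-1},\qquad 0\le k<N,\qquad \delta_{-1}=\delta_N=0 .$$
Its spectrum lies in $[-M,M]$, where $M=\max|b|+2\max a$. Let $\sigma$ be its spectral measure at $\delta_0$.

Given a real polynomial $V$, let $P_k$ be the orthonormal polynomials of $e^{-NV}\sigma$. The vectors
$$\xi_k=P_k(J)\,e^{-NV(J)/2}\delta_0$$
form an orthonormal basis, and
$$J\xi_k=\gamma_{k+1}\xi_{k+1}+\beta_k\xi_k+\gamma_k\xi_{k-1}.$$
For $V=0$ we write $p_k$ for $P_k$, so that $\delta_k=p_k(J)\delta_0$.

These are the recursion coefficients of the matrix model with potential $V$ and reference measure $\sigma$. For $V(E)=-2tE$, they are the solution at time $\tau=Nt$ of the Toda lattice [18]
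$$\frac{d\gamma_k}{d\tau}=\gamma_k(\beta_k-\beta_{k-1}),\qquad \frac{d\beta_k}{d\tau}=2(\gamma_{k+1}^2-\gamma_k^2),\tag{2.1}$$
with initial data $a_k,b_k$. Other polynomials give the higher flows.

Fix $0<x<1$. A **local limit at $(x,V)$** is a Jacobi matrix $\hat J$ on $\ell^2(\mathbb Z)$ whose coefficients are
$$\hat\gamma_j=\lim\gamma_{n+j},\qquad \hat\beta_j=\lim\beta_{n+j}\qquad(j\in\mathbb Z)$$
along some sequence with $N\to\infty$ and $n/N\to x$. The potential may be any sequence $V_N\to V$ of bounded degree. All double scaling limits are thus included. Local limits exist because all coefficients are bounded by $M$.

Write $\hat G_j(z)=\langle\delta_j,(\hat J-z)^{-1}\delta_j\rangle$. We call $\hat J$ **reflectionless on a set $A$** if, for all $j$,
$$\operatorname{Re}\hat G_j(E+i0)=0\quad\text{for almost every }E\in A .$$

## 3. Classical limits

### 3.1 The initial lattice

The band at position $s$ is $B_s=[b(s)-2a(s),\,b(s)+2a(s)]$. Let $\omega_s$ be its arcsine density, taken to be zero outside the interior of $B_s$. Its Green function is $g_s(z)=\log|\Lambda|$, where $z=b(s)+a(s)(\Lambda+\Lambda^{-1})$ and $|\Lambda|\ge1$. Since $|\operatorname{Im}z|\le2a(s)\sinh g_s(z)$, we have
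$$g_s(z)\ge c_1|\operatorname{Im}z|\tag{3.1}$$
on bounded sets, with $c_1>0$ independent of $s$. Define
$$\rho_s=\int_0^s\omega_\theta\,d\theta,\qquad U_s(z)=\int_0^sg_\theta(z)\,d\theta=\int\log|z-E|\,\rho_s(E)\,dE-\int_0^s\log a .$$
The function $U_s(z)$ is jointly continuous and nondecreasing in $s$. By Minkowski's inequality, $\rho_1\in L^{3/2}$.

Computing moments gives the classical formula [14]
$$\frac1N\sum_{j<k}\langle\delta_j,f(J)\delta_j\rangle\to\int f\rho_s\qquad(k/N\to s,\ f\text{ continuous}).\tag{3.2}$$

The allowed region
$$\mathcal C=\{(s,E):0<s<1,\ E\in\operatorname{int}B_s\}$$
is open and connected. If $(s,y)\in\mathcal C$ and $s'$ is close to $s$, then $U_{s'}-U_s$ vanishes on the real axis near $y$, and
$$(U_{s'}-U_s)(z)=\pi|\operatorname{Im}z|\int_s^{s'}\omega_\theta(y)\,d\theta+O(|z-y|^2).\tag{3.3}$$

### 3.2 The variational problem

A **solution at $(x,V)$** is a function
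$$u(z)=\int\log|z-E|\,\nu(E)\,dE-\tfrac12\operatorname{Re}V(z)+c,\qquad 0\le\nu\le\rho_1,\qquad\int\nu=x,\tag{3.4}$$
with $c\in\mathbb R$, such that for every $s\in[0,1]$, on the real axis,
$$\nu\ge\rho_s\ \text{ a.e. on }\{u>U_s\},\qquad \nu\le\rho_s\ \text{ a.e. on }\{u<U_s\}.\tag{3.5}$$
Such a $u$ is continuous, since $\nu\in L^{3/2}$. We use (3.5) for rational $s$, so that a single null set suffices. These conditions are the form taken by the constrained equilibrium problem of [9, 15] when there are several wells.

The **contact set** and the **active set** are
$$\mathcal K=\{E:\ u(E)=U_s(E)\text{ for some $s$ with }E\in B_s\},$$
$$\mathcal A=\{y:\ u(z)-U_s(z)=o(|z-y|)\text{ as $z\to y$ in $\mathbb C$, for some $s$ with }(s,y)\in\mathcal C\}.$$
Clearly $\mathcal K$ is compact and $\mathcal A\subset\mathcal K$. For $V=0$, the solution is $u=U_x$, and $\mathcal K=B_x$.

### 3.3 Results

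**Theorem 1.** *Let $a>0$ and $b$ be continuous and of bounded variation on $[0,1]$, let $V$ be a real polynomial, and let $0<x<1$.*

1. *There is a unique solution at $(x,V)$. The set $\mathcal K$ has positive measure, and $\mathcal A$ is open.*
2. *Every local limit $\hat J$ at $(x,V)$ is reflectionless on $\mathcal A$, and $\overline{\mathcal A}\subset\operatorname{spec}\hat J\subset\mathcal K$.*
3. *For fixed $V$,*
$$\sum_{0<x<1}|\mathcal K_x\setminus\mathcal A_x|\le4M+\operatorname{Var}(b+2a)+\operatorname{Var}(b-2a).$$

*In particular, for all $x$ outside a countable set, every local limit has a spectrum of positive measure and is reflectionless on its spectrum.*

**Corollary 2.** *Suppose in addition that $|\mathcal K\setminus\mathcal A|=0$.*

1. *If $\mathcal K$ is a finite union of nondegenerate intervals, every local limit lies on the finite-gap isospectral torus of $\mathcal K$.*
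2. *If $\mathcal K=[-2,2]\cup\{2\cosh\phi\}$ with $\phi>0$, every local limit is either $\hat\gamma\equiv1$, $\hat\beta\equiv0$, or, for some $j_0\in\mathbb R$,*
$$\hat\gamma_j^2=1+\frac{\sinh^2\phi}{\cosh^2(\phi(j-j_0))},\qquad \hat\beta_j=\frac{\sinh^2\phi}{\cosh(\phi(j-j_0))\cosh(\phi(j+1-j_0))}.\tag{3.6}$$

Section 4.4 gives a sufficient condition for $\mathcal K$ to have finitely many components when the profile is analytic. Section 6.4 gives a condition under which solitons really occur.

**Remark.** The results also apply to (2.1) on $\mathbb Z$, for a bounded continuous profile of locally bounded variation with $a>0$. This includes periodic data. Indeed, compare with the lattice truncated to $[-\ell N,\ell N)$. Both flows are isospectral, so both solutions stay bounded. Iterating the integrated equations bounds their difference, at distance more than $d$ from the ends, by $C(C|\tau|)^d/d!$. For $\ell$ large compared with $|x|+|t|$, the two lattices therefore have the same local limits.

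## 4. The contact set

In this section $u$ is any solution. Existence is proved in Section 5.

### 4.1 The two phases

Fix $(s,y)\in\mathcal C$ and put
$$w=u-U_s,\qquad h=\nu-\rho_s,\qquad\Omega_\pm=\{E\in\mathbb R:\pm w(E)>0\}.$$
Then $w(\bar z)=w(z)$ and $\Delta w=2\pi h(E)\,dE$. Choose $s_1<s<s_2$ close to $s$. On the real axis near $y$ we have $U_{s_1}=U_s=U_{s_2}$. So (3.5) gives, for some $c_0>0$,
$$\pm h\ge c_0\quad\text{a.e. on $\Omega_\pm$ near }y.\tag{4.1}$$
In particular $w^+$ and $w^-$ are subharmonic near $y$.

**Lemma 3.** *(i) If $y\in\overline{\Omega_\pm}$, then $\sup_{|z-y|\le r}w^\pm\ge\pi c_0r/2$ for small $r$. (ii) The point $y$ does not belong to both $\overline{\Omega_+}$ and $\overline{\Omega_-}$.*

*Proof.* Take $y'\in\Omega_+$ near $y$. On the disc $|z-y'|\le r$, put
$$v(z)=|\operatorname{Im}z|+\operatorname{Re}(z-y')^2/(2r).$$
Then $\Delta v=2\,dE$, $v\ge0$ on the disc, and $v\ge r/2$ on its boundary. The function $w-\pi c_0v$ is subharmonic on $\{w>0\}$, positive at $y'$, and nonpositive where $w=0$. It is therefore positive somewhere on the circle. Letting $y'\to y$ proves (i), the other sign being identical. Part (ii) is proved in Appendix A. ∎

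### 4.2 Size of the contact set, and uniqueness

Consider $d(s,E)=u(E)-U_s(E)$ on $\mathcal C$. It is locally independent of $s$. By Lemma 3(ii), the closures in $\mathcal C$ of $\{d>0\}$ and $\{d<0\}$ are disjoint.

Suppose that $\{d=0\}$ has zero area. The two closures then cover the connected set $\mathcal C$, so $d$ has one strict sign almost everywhere. By (3.5), either $\nu=\rho_1$ or $\nu=0$, which contradicts $0<x<1$. Hence $\{d=0\}$ has positive area, and $|\mathcal K|>0$.

Now let $u,u'$ be two solutions, with densities $\nu,\nu'$. We claim that $\nu\ge\nu'$ a.e. on $\{u>u'\}$.

- If $u'<U_s<u$ for some $s$, this holds for a rational $s$, and $\nu\ge\rho_s\ge\nu'$.
- Otherwise either $u'<U_0$, which gives $\nu'=0$, or $u>U_1$, which gives $\nu=\rho_1$.

The claim and its symmetric version give
$$0\le\int(u-u')(\nu-\nu')=\iint\log|E-E'|\,(\nu-\nu')(E)\,(\nu-\nu')(E')\,dE\,dE'.$$
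The logarithmic energy of a nonzero neutral charge is strictly positive [20], so $\nu=\nu'$.

If $u'=u+2\epsilon$ with $\epsilon>0$, then $u+\epsilon$ is also a solution. So $u(y)+\epsilon=U_s(y)$ for some $(s,y)\in\mathcal C$. Near $y$ we then have $u<U_{s_1}$ and $u'>U_{s_2}$, hence $\rho_{s_2}\le\nu\le\rho_{s_1}$. This is impossible, so the solution is unique.

### 4.3 The active set

Put $Z(E)=\{0,1\}\cup\{s:E\in\partial B_s\}$.

**Lemma 4.** *The set $\mathcal A$ is open. For almost every $E\in\mathcal K\setminus\mathcal A$, there is $s\in Z(E)$ with $u(E)=U_s(E)$ and $\nu(E)=\rho_s(E)$.*

*Proof.* Let $y\in\mathcal A$, with corresponding $s$. By Lemma 3(i), $w$ vanishes on a real neighbourhood of $y$. By Schwarz reflection, $h$ is analytic there,
$$w(E+i\eta)=\pi h(E)|\eta|+O(|\eta|^3),$$
and $h(y)=0$. For $y'$ near $y$, choose $s'$ near $s$ with $\int_s^{s'}\omega_\theta(y')\,d\theta=h(y')$. Then (3.3) shows that $y'\in\mathcal A$.

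Next fix a rational $s$. We claim that at almost every real zero $y$ of $w=u-U_s$,
$$w(z)=\pi h(y)|\operatorname{Im}z|+o(|z-y|).\tag{4.2}$$
Since $h\in L^{3/2}$, the M. Riesz theorem shows that $w$ is locally absolutely continuous on $\mathbb R$. So $w'(y)=0$ at almost every zero. Moreover
$$w(E+i\eta)-w(E)=\frac12\int\log\Big(1+\frac{\eta^2}{(E-E')^2}\Big)h(E')\,dE'+O(\eta^2).$$
The kernel, with the factor $\frac12$, has integral $\pi|\eta|$. Let $y$ be an $L^{3/2}$ Lebesgue point of $h$, and let $|E+i\eta-y|\le r$. Replacing $h$ by $h(y)$ changes the integral by $o(r)$. To see this, use Hölder's inequality on $|E'-y|<2r$ and the bound $C\eta^2/(E'-y)^2$ for the kernel elsewhere. This proves (4.2).

Now let $E\in\mathcal K$. The set $\{s:U_s(E)=u(E)\}$ is an interval $[s_-,s_+]$, and $E\in B_s$ throughout it. For almost every such $E$, the function $s\mapsto\rho_s(E)$ is continuous, and (3.5) gives
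$$\rho_{s_-}(E)\le\nu(E)\le\rho_{s_+}(E).$$
Thus $\nu(E)=\rho_{s^*}(E)$ for some $s^*\in[s_-,s_+]$. If $s^*\notin Z(E)$, then $(s^*,E)\in\mathcal C$. Applying (4.2) at a rational $s$ near $s^*$, together with (3.3), gives $E\in\mathcal A$ outside a null set. ∎

### 4.4 Analytic profiles

Suppose, in this subsection only, that $a,b$ are real-analytic on $[0,1]$. Call *critical* the finitely many values taken by $b\pm2a$ at $0$, at $1$, and at the zeros of their respective derivatives.

**Proposition 5.** *For an analytic profile, $\mathcal K$ is a finite union of intervals and points whenever no critical energy lies on $\partial\mathcal K$.*

*Proof.* We use Lewy's argument [16] at a noncritical $y\in\mathcal K$. For $E$ near $y$, the set $\{s:E\in B_s\}$ consists of finitely many separated intervals, whose endpoints are analytic in $E$. On exactly one of them, $[s_-(E),s_+(E)]$, we have $U_s(y)=u(y)$ at $E=y$. Fix $s$ in its interior. Near $y$ we then have $\mathcal K=\{w=0\}$.

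By Lemma 3(ii), $w$ has one sign on the real axis near $y$. Say $w\ge0$, the other case being symmetric. The function
$$H(E)=\int_s^{s_+(E)}\omega_\theta(E)\,d\theta$$
is analytic, as the substitution $\theta=s_+-(s_+-s)r^2$ shows. By (3.5), applied inside this interval and just outside it, $h$ is bounded near $y$ and equals $H$ on $\Omega_+$.

Hence $f=\partial_\eta w+i\partial_Ew-\pi H(z)$ is holomorphic and of class $H^2$ in a small upper half-disc. On the axis, its real part vanishes a.e. where $w>0$, and its imaginary part vanishes a.e. where $w=0$. So $f^2$ is real on the axis and continues analytically across it.

On each side of $y$, therefore, either $w'\equiv0$ or $w'$ has a strict sign. Thus $\mathcal K$ has finitely many components near $y$, and compactness finishes the proof. ∎

## 5. Mean field asymptotics

Fix a sequence with $n/N\to x$ and $V_N\to V$. In finite $N$ formulas we write $V$ for $V_N$. Put
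$$\mathcal H_-=\operatorname{span}(\xi_k:k<n),\qquad\mathcal H_+=\operatorname{span}(\xi_k:k>n),$$
and let $\Pi$ be the orthogonal projection on $\mathcal H_-$.

### 5.1 Orthogonal polynomials

The zeros of $P_n$ are the eigenvalues of $J$ compressed to $\mathcal H_-$. Pass to a subsequence along which their counting measure, divided by $N$, converges. Since $[J,\Pi]$ has rank at most two, the limit $\nu$ satisfies
$$\int f\,d\nu=\lim\frac1N\operatorname{tr}\Pi f(J)\tag{5.1}$$
for polynomials, and hence for continuous $f$. By (3.2), $\nu$ has a density between $0$ and $\rho_1$, with mass $x$.

The extremal property of monic orthogonal polynomials shows that the leading coefficients of $P_n$ and $p_n$ differ by a factor $e^{O(N)}$. So, along a further subsequence, $N^{-1}\log|P_n|-\frac12\operatorname{Re}V$ converges off the real axis to a function $u$ of the form (3.4).

We also read the lattice from the other end. Define polynomials $\tilde p_j$ and $\tilde P_k$, of degrees $N-1-j$ and $N-1-k$, by
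$$\delta_j=\tilde p_j(J)\delta_{N-1},\qquad \xi_k=\tilde P_k(J)\,e^{NV(J)/2}\delta_{N-1}.$$
The second definition is legitimate because the orthogonal complement of $e^{-NV(J)/2}\operatorname{span}(\delta_l:l<k)$ is $e^{NV(J)/2}\operatorname{span}(\delta_l:l\ge k)$. Up to sign, the $\tilde P_k$ are the orthonormal polynomials of the reversed lattice with potential $-V$. In particular their zeros are real.

Formula (3.2) and the upper semicontinuity of the logarithm give
$$\frac1N\log|p_j|\le U_{j/N}+o(1),\qquad\frac1N\log|\tilde p_j|\le U_1-U_{j/N}+o(1),\tag{5.2}$$
uniformly in $j$ and on compact subsets of $\mathbb C$.

Let $Q(z)=\det(z-J)$. A real normalized eigenvector $\psi$ with eigenvalue $\lambda$ satisfies $\psi(0)\psi(N-1)=a_1\cdots a_{N-1}/Q'(\lambda)$. Comparing residues gives
$$\frac{a_1\cdots a_{N-1}\,P_n(z)\tilde P_n(z)}{Q(z)}=\langle\xi_n,(z-J)^{-1}\xi_n\rangle .$$
For fixed nonreal $z$, the modulus of the right side is bounded above and below. Therefore, locally uniformly off the axis,
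$$\frac1N\log|P_n|-\tfrac12\operatorname{Re}V\to u,\qquad\frac1N\log|\tilde P_n|+\tfrac12\operatorname{Re}V\to U_1-u.\tag{5.3}$$

Weak convergence of the zero measures implies convergence of their potentials in $L^1_{\rm loc}(\mathbb R)$. After another extraction, (5.3) therefore also holds at almost every real point. Call such a point *good* if its distance to $\operatorname{spec}J$ is at least $N^{-3}$ for all large $N$. By the Borel–Cantelli lemma, almost every point is good.

A polynomial with real zeros increases in modulus as one moves vertically away from the axis, and the limits in (5.3) are continuous. So, on a bounded vertical segment through a good point, the left sides of (5.3) are at least their limits minus $o(1)$, uniformly.

### 5.2 Comparison of the two lattices

**Lemma 6.** *Let $R$ be a fixed rectangle, symmetric about the real axis, whose vertical sides pass through good points. Put $I=R\cap\mathbb R$. Uniformly in $j$ and in the entire function $\varphi$,*
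$$\operatorname{dist}\big(1_I(J)\varphi(J)\delta_j,\ \mathcal H_\mp\big)\le e^{o(N)}\max_{\partial R}\,|\varphi|\,e^{\pm N(U_{j/N}-u)} .$$

*Proof.* Put $F=\varphi\,p_j\,e^{NV/2}$ and
$$q(E)=\frac1{2\pi i}\oint_{\partial R}\frac{F(\zeta)}{P_n(\zeta)}\,\frac{P_n(\zeta)-P_n(E)}{\zeta-E}\,d\zeta .$$
This is a polynomial of degree less than $n$. On the spectrum of $J$, Cauchy's formula gives
$$1_IF-q=\mathcal R\,P_n,\qquad \mathcal R(E)=\frac1{2\pi i}\oint_{\partial R}\frac{F(\zeta)\,d\zeta}{P_n(\zeta)(\zeta-E)} .$$
Evaluate this identity at $J$ and apply it to $e^{-NV(J)/2}\delta_0$. We obtain
$$1_I(J)\varphi(J)\delta_j-\mathcal R(J)\xi_n\in\mathcal H_- .$$
Since $\|\xi_n\|=1$, the distance to $\mathcal H_-$ is at most $\max_{\operatorname{spec}J}|\mathcal R|$. Now use (5.2), the lower bound for $|P_n|$ on $\partial R$, and $|\zeta-E|\ge N^{-3}$.

For $\mathcal H_+$, repeat the argument with $F=\varphi\,\tilde p_j\,e^{-NV/2}$ and $\tilde P_n$. ∎

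### 5.3 Identification of the limit

Let $I$ be a compact interval with good endpoints, contained in $\{u>U_s\}$. Apply Lemma 6 with $\varphi=1$ and a thin rectangle. For all $j<Ns$, the vector $1_I(J)\delta_j$ is exponentially close to $\mathcal H_-$. Hence
$$\operatorname{tr}\Pi1_I(J)=\sum_j\|\Pi1_I(J)\delta_j\|^2\ge\sum_{j<Ns}\|1_I(J)\delta_j\|^2-o(1).$$
By (3.2) and (5.1), $\int_I\nu\ge\int_I\rho_s$.

If instead $I\subset\{u<U_s\}$, the terms with $j\ge Ns$ are exponentially small, and $\int_I\nu\le\int_I\rho_s$.

Thus $u$ satisfies (3.5). By uniqueness, the limits (5.1) and (5.3) do not depend on the subsequence. Together with Section 4, this proves part 1 of Theorem 1.

### 5.4 Variation with the position

Let $x<x'$. By (5.1), $\nu_x\le\nu_{x'}$. For $n<n'$ we have
$$\langle\xi_n,(J-z)^{-1}\xi_{n'}\rangle=\frac{P_n(z)}{P_{n'}(z)}\,\langle\xi_{n'},(J-z)^{-1}\xi_{n'}\rangle .$$
So $|P_n/P_{n'}|$ is bounded for fixed nonreal $z$, and $D=u_{x'}-u_x\ge0$.

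The function $D$ grows like $(x'-x)\log|z|$. It is therefore positive and harmonic in the upper half-plane. Harnack's inequality gives $D(E+i\eta)\ge c_E\,\eta$ for $0<\eta\le1$, with $c_E>0$. At almost every real zero of $D$,
$$D(E+i\eta)/\eta\to\pi(\nu_{x'}-\nu_x)(E).$$
Consequently $(u_x(E),\nu_x(E))\ne(u_{x'}(E),\nu_{x'}(E))$ for almost every $E$.

Take finitely many positions $x$. By Lemma 4, almost every $E$ belongs to at most $\#Z(E)$ of the sets $\mathcal K_x\setminus\mathcal A_x$. By Banach's indicatrix theorem,
$$\int_{-M}^M\#Z(E)\,dE\le4M+\operatorname{Var}(b+2a)+\operatorname{Var}(b-2a).$$
This proves part 3 of Theorem 1.

## 6. Asymptotic regimes

Let $\hat J$ be a local limit. The spectral measure of $J$ at $\xi_{n+j}$ converges weakly to that of $\hat J$ at $\delta_j$. We may replace $n$ by $n+j$ and pass to further subsequences, so it is enough to treat $j=0$.

### 6.1 Energies outside $\mathcal K$

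Let $y\notin\mathcal K$. By compactness, there is $d>0$ such that every $s\in[0,1]$ satisfies
$$|u(y)-U_s(y)|\ge d\qquad\text{or}\qquad\operatorname{dist}(y,B_s)\ge3d .$$
Apply Lemma 6 with $\varphi=1$ and a small rectangle around $y$, with $I\subset(y-d,y+d)$. The vector $\xi_n$ is orthogonal to $\mathcal H_\pm$. So $\langle\delta_j,1_I(J)\xi_n\rangle$ is exponentially small whenever $j/N$ satisfies the first condition. Thus
$$1_I(J)\xi_n=v+o(1),$$
where $\|v\|\le1$ and $v$ is supported on sites satisfying the second condition.

Let $J'$ be the compression of $J$ to the sites where $\operatorname{dist}(y,B_{j/N})>2d$. On each block of $J'$, the bands lie on one side of $y$. By Gershgorin's theorem, $J'$ has no spectrum in $I$ for large $N$.

For any fixed polynomial $f$, we have $f(J)v=f(J')v$ for large $N$. By uniform approximation, every continuous $\chi$ supported in $I$ satisfies
$$\chi(J)\xi_n=\chi(J')v+o(1)=o(1).$$
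Hence $\operatorname{spec}\hat J\subset\mathcal K$.

### 6.2 Energies in $\mathcal A$

**A transmission bound.** For $z=E+i\eta$ with $\eta>0$, consider the unitary operator
$$S=(J-\bar z)(J-z)^{-1}=1+2i\eta(J-z)^{-1}.$$
Put $\Psi=(J-z)^{-1}\xi_n$ and $G_n(z)=\langle\xi_n,\Psi\rangle$. The Green function of a Jacobi matrix satisfies
$$G(k,l)\,G(n,n)=G(k,n)\,G(n,l)\qquad(l\le n\le k).$$
So $(1-\Pi)S\Pi$ has rank one, and
$$\|(1-\Pi)S\Pi\|=\frac{2\eta\,\|\Pi\Psi\|\,\|(1-\Pi)\Psi\|}{|G_n|}\le\frac{\eta\|\Psi\|^2}{|G_n|}=\sin\arg G_n(z).\tag{6.1}$$
We show that the left side is close to $1$ when $E$ is near a point $y\in\mathcal A$. Let $s$ be associated with $y$, and fix $\epsilon>0$.

**Wave packets in the initial lattice.** Put $k=\lfloor Ns\rfloor$, $\eta=K/N$ and $\psi=(J-z)^{-1}\delta_k$. Let $J_{>j}$ and $J_{<j}$ be the compressions of $J$ to the indicated initial sites, and define
$$m_j^+=a_{j+1}^2\langle\delta_{j+1},(J_{>j}-z)^{-1}\delta_{j+1}\rangle,\qquad m_j^-=a_j^2\langle\delta_{j-1},(J_{<j}-z)^{-1}\delta_{j-1}\rangle .$$
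The equation for $\psi$ gives $1/\psi(k)=b_k-z-m_k^+-m_k^-$, and
$$\eta\sum_{l>j}|\psi(l)|^2=|\psi(j)|^2\operatorname{Im}m_j^+\quad(j\ge k),\qquad \eta\sum_{l<j}|\psi(l)|^2=|\psi(j)|^2\operatorname{Im}m_j^-\quad(j\le k).\tag{6.2}$$

Appendix B gives $\delta_0>0$ such that, for $|j-k|\le\delta_0N$ and $|E-y|\le\delta_0$, both $m_j^+$ and $m_j^-$ are uniformly close to
$$\tfrac12(b_j-E)+\tfrac i2\sqrt{4a_j^2-(E-b_j)^2}.\tag{6.3}$$
The error tends to zero as $N\to\infty$ and then $K\to\infty$. The imaginary part of (6.3) is bounded below.

Let $\psi_-$ be the restriction of $\psi$ to the sites below $k$, and $\psi_+$ the rest. Put $v_-=\overline{\psi_-}/\|\psi_-\|$ and $v_+=\psi_+/\|\psi_+\|$. Fix $K$ large. The following hold for large $N$, uniformly in $|E-y|\le\delta_0$.

(a) By the rank one formula in the basis $\delta_j$, and by (6.2) and (6.3),
$$|\langle v_+,Sv_-\rangle|=\frac{2\eta\|\psi_-\|\|\psi_+\|}{|\psi(k)|}\ge\frac{2\sqrt{\operatorname{Im}m_k^+\operatorname{Im}m_k^-}}{|b_k-z-m_k^+-m_k^-|}\ge1-\epsilon .$$

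(b) By (6.2), $|v_\pm(j)|^2\le C\eta$ for $|j-k|\le\delta_0N$. So we can fix $0<\delta<\delta_0$ such that the restriction of $v_\pm$ to the sites with $|j/N-s|<\delta$ has norm at most $\epsilon$.

(c) The vectors $(J-z)\psi_\pm$ are supported on two sites and are bounded, while $\|\psi_\pm\|^2\ge c/\eta$. Hence $\|(J-E)v_\pm\|=O(\sqrt\eta)\to0$.

**The same packets in the evolved lattice.** By (3.1) and the definition of $\mathcal A$, for $|\zeta-y|\le3r$ we have
$$U_{j/N}(\zeta)-u(\zeta)\le-c_1\delta|\operatorname{Im}\zeta|+o(r)\qquad\text{if }j/N\le s-\delta .$$
The same bound holds for $u-U_{j/N}$ if $j/N\ge s+\delta$.

Take a rectangle of half-height $r/4$, whose vertical sides pass through good points at distance between $r$ and $2r$ from $y$. Take
$$\varphi(\zeta)=\sqrt{\frac{\kappa N}\pi}\int_{y-r/2}^{y+r/2}e^{-\kappa N(\zeta-E')^2}dE',\qquad\kappa=\frac{2c_1\delta}{r}.$$
On the horizontal sides, the exponential rate in Lemma 6 is at most
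$$\kappa r^2/16-c_1\delta r/4+o(r)=-c_1\delta r/8+o(r).$$
On the vertical sides, it is at most
$$\kappa(r^2/16-r^2/4)+o(r)=-3c_1\delta r/8+o(r).$$
Fix $r<\delta_0$ so small that both rates are negative. Then $1_I(J)\varphi(J)\delta_j$ is exponentially close to $\mathcal H_-$ for $j/N\le s-\delta$, and to $\mathcal H_+$ for $j/N\ge s+\delta$.

On the real axis $0\le\varphi\le1$, and $\varphi\to1$ uniformly on $[y-r/4,y+r/4]$. So (c) gives $v_\pm=1_I(J)\varphi(J)v_\pm+o(1)$, uniformly for $|E-y|\le r/8$. With (b), we get
$$\operatorname{dist}(v_\pm,\mathcal H_\pm)\le\epsilon+o(1).$$
Combining this with (a) and (6.1) yields
$$\sin\arg G_n(E+iK/N)\ge1-4\epsilon\qquad(|E-y|\le r/8,\ N\text{ large}).\tag{6.4}$$

**The limit.** The function $z\mapsto\arg G_n(z+iK/N)$ is harmonic in the upper half-plane, with values in $(0,\pi)$. By (6.4) and Poisson's formula, and then letting $N\to\infty$,
$$\big|\arg\hat G_0(y+i\eta')-\pi/2\big|\le\arccos(1-4\epsilon)+C\eta'/r\qquad(\eta'>0).$$
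Let $\eta'\to0$, then $\epsilon\to0$. Thus $\arg\hat G_0(y+i\eta')\to\pi/2$ for every $y\in\mathcal A$.

Boundary values of $\hat G_0$ are finite and nonzero almost everywhere. Hence $\hat J$ is reflectionless on $\mathcal A$, and $\operatorname{Im}\hat G_0>0$ a.e. there. Since $\mathcal A$ is open, $\overline{\mathcal A}\subset\operatorname{spec}\hat J$. This completes the proof of Theorem 1. ∎

### 6.3 Finitely many cuts

We prove Corollary 2. First, no $\hat\gamma_j$ vanishes when $\mathcal A\ne\emptyset$. Suppose that $\hat\gamma_0=0$. Then $\hat\gamma_1>0$, since $\hat G_0$ is not real on $\mathcal A$. Moreover $\hat G_1=p^2\hat G_0+p/\hat\gamma_1$, where $p=(z-\hat\beta_0)/\hat\gamma_1$. So $\hat G_0$ and $\hat G_1$ cannot both be imaginary on $\mathcal A$.

If $\mathcal K$ is a finite union of nondegenerate intervals, its isospectral torus is the set of Jacobi matrices with spectrum $\mathcal K$ that are reflectionless on $\mathcal K$ [19, Section 6]. Its elements are the theta-function solutions [21]. Part 1 therefore follows from Theorem 1.

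For part 2, put $E_*=2\cosh\phi$. Define $m_0^\pm$ for $\hat J$ as in Section 6.2. Being reflectionless on $[-2,2]$ implies $\operatorname{Im}m_0^+=\operatorname{Im}m_0^-$ a.e. there [21, Lemma 8.1].

The argument of $\hat G_0$ is $\pi/2$ on $[-2,2]$, and $\hat G_0$ is real and increasing on each component of $\mathbb R\setminus\mathcal K$. The exponential Herglotz representation then gives
$$z-\hat\beta_0+m_0^++m_0^-=-\frac1{\hat G_0(z)}=\frac{(z-E_*)\sqrt{z^2-4}}{z-d},\qquad d=E_*-\hat\beta_0\in[2,E_*].$$
The measure of this function is absolutely continuous on $[-2,2]$, where it is shared equally by $m_0^+$ and $m_0^-$. If $2<d<E_*$, it also has an atom at $d$. This atom belongs to only one of $m_0^\pm$, since otherwise $d$ would be an eigenvalue of $\hat J$.

The data $\hat\beta_0,m_0^\pm$ determine $\hat J$. So there are at most two matrices for each $\hat\beta_0\in(0,E_*-2)$, and at most one for each endpoint.

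The free matrix accounts for $\hat\beta_0=0$. The classical one-soliton matrices (3.6) are reflectionless with spectrum $\mathcal K$ [21]. As $j_0$ varies, their $\hat\beta_0$ takes each value in $(0,E_*-2)$ twice and the value $E_*-2$ once. The list is thus complete. ∎

### 6.4 The birth of a cut

Formula (3.6) reads $\hat\gamma_j^2=Z_{j+1}Z_{j-1}/Z_j^2$, with $Z_j=1+e^{2\phi(j-j_0)}$. This is what Eynard's sum over the population of the new cut [11, Section 5] gives when two consecutive terms dominate. Here no assumption is made on the order of contact at the new cut. The next statement shows that the soliton cannot be removed from the list.

**Proposition 7.** *In the setting of Theorem 1, let $E_*$ be an isolated point of $\mathcal K$, with $u(E_*)=U_s(E_*)$ for some $(s,E_*)\in\mathcal C$. Then $E_*$ is an eigenvalue of some local limit at $(x,V)$.*

*Proof.* Otherwise all local limits at $x$ have their spectrum at distance at least $2d$ from $E_*$, for some $d>0$. We claim that the distance is at least $d$ at all nearby positions.

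Suppose that $E$ is in the spectrum of a Jacobi matrix $\hat J$ of norm at most $M$. Cutting an approximate eigenvector with a slowly varying partition of unity gives a unit vector $v$, supported on $m$ consecutive sites, with $\|(\hat J-E)v\|\le d/2$. Here $m$ depends only on $M$ and $d$. Shifts of local limits are local limits, and a limit of local limits at positions tending to $x$ is a local limit at $x$. If the claim failed, compactness would therefore give a local limit at $x$ with spectrum within $3d/2$ of $E_*$.

So there are $x_1<x<x_2$ such that $\langle\xi_n,\chi(J)\xi_n\rangle\to0$, uniformly in $x_1\le n/N\le x_2$, for continuous $\chi$ supported near $E_*$. By (5.1), $\nu_{x_1}=\nu_x=\nu_{x_2}$ near $E_*$.

The nonnegative functions $u_{x_2}-u_x$ and $u_x-u_{x_1}$ of Section 5.4 are then harmonic near $E_*$, hence strictly positive there. Choose $s_1<s<s_2$ close to $s$. By (3.5),
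$$\nu_{x_2}\ge\rho_{s_2}>\rho_{s_1}\ge\nu_{x_1}$$
almost everywhere near $E_*$, a contradiction. ∎

## 7. Conclusion

For continuous profiles of bounded variation with $a>0$, local limits of the Toda lattice are reflectionless on their spectrum, except possibly at countably many positions at each time. This requires neither analyticity nor a single well. Finite-gap oscillations and the bumps at the birth of a cut are two cases of the same statement.

The argument identifies the family containing the local limits. It does not give the point of the isospectral torus for a given $N$, the spacing of the solitons, or a rate of convergence. Nor do we prove that $\mathcal K$ always has finitely many components; see [13] for this question in the setting of [9]. It would be interesting to find the analogue of Lemma 6 for the small dispersion KdV equation.

## Appendix A. Separation of the phases

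We prove Lemma 3(ii). For constant coefficients, separation of the phases in the thin two-phase obstacle problem is due to Allen, Lindgren and Petrosyan [1]. We have only the inequalities (4.1), so we use the Alt–Caffarelli–Friedman computation [2] and keep a remainder.

Put $y=0$, and suppose that it lies in both closures. Since $w$ is a potential of finite energy plus a harmonic function, it belongs to $H^1_{\rm loc}$. Let
$$D_\pm(r)=\int_{|z|<r}|\nabla w^\pm|^2 .$$
By the maximum principle, both signs of $w$ occur on every small circle $|z|=r$. Let $\theta_\pm$ be the angular measure of $\{\pm w>0\}$ on that circle, and put $\lambda_\pm=\pi/\theta_\pm$. Then $\lambda_\pm\ge\frac12$ and $\lambda_++\lambda_-\ge2$.

Green's formula with (4.1), followed by the Cauchy–Schwarz and Wirtinger inequalities, gives for almost every small $r$
$$D_\pm(r)+2\pi c_0\int_{-r}^rw^\pm\,dE\le\int_{|z|=r}w^\pm\,\partial_rw^\pm\,|dz|\le\frac{rD_\pm'(r)}{2\lambda_\pm}.$$
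Therefore
$$r\frac d{dr}\log\frac{D_+D_-}{r^4}\ge2\pi c_0\sum_\pm\frac1{D_\pm(r)}\int_{-r}^rw^\pm\,dE.\tag{A.1}$$
In particular $D_+D_-\le Cr^4$.

The submean and Wirtinger inequalities give $\sup_{|z|\le r/2}(w^\pm)^2\le CD_\pm(r)$. So Lemma 3(i) yields $D_\pm\ge cr^2$. It follows that $D_\pm\le Cr^2$ and $|w(z)|\le C|z|$. Integrating (A.1) now gives
$$\int_0\frac{dr}{r^3}\int_{-r}^r|w|\,dE<\infty,\qquad\text{hence}\qquad\int_{-r}^r|w|\,dE=o(r^2).$$

The functions $w_r(z)=w(rz)/r$ are bounded by $C|z|$, are harmonic off the axis, and tend to zero in $L^1_{\rm loc}(\mathbb R)$. A subsequence converges in the upper half-plane to a harmonic function of at most linear growth with zero boundary values. This limit is $\alpha\operatorname{Im}z$ for some real $\alpha$.

If $\alpha\ge0$, then $w_r^-\to0$ in $L^1(|z|<2)$. By subharmonicity, $w_r^-\to0$ uniformly on $|z|\le1$, which contradicts Lemma 3(i). If $\alpha<0$, the same argument applies to $w_r^+$. ∎

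## Appendix B. Weyl functions of the initial lattice

We prove the approximation (6.3). Choose $\delta_0$ with
$$[s-3\delta_0,s+3\delta_0]\times[y-\delta_0,y+\delta_0]\subset\mathcal C,$$
and let $z=E+iK/N$ with $|E-y|\le\delta_0$. We have
$$m^+_{j-1}=T_j(m_j^+),\qquad T_j(m)=\frac{a_j^2}{b_j-z-m}.$$
The fixed points of $T_j$ are $\alpha_j=-a_j/\Lambda$ and $\alpha_j'=-a_j\Lambda$, with $\Lambda$ as in Section 3.1 at position $j/N$. For $|j/N-s|\le3\delta_0$ and large $N$, they satisfy $\operatorname{Im}\alpha_j\ge c$ and $\operatorname{Im}\alpha_j'\le-c$, and they are Lipschitz functions of $(a_j,b_j)$. As $N\to\infty$, the difference between $\alpha_j$ and (6.3) tends to zero uniformly.

Put $q_j(m)=(m-\alpha_j)/(m-\alpha'_j)$. Then
$$q_j\circ T_j=\Lambda^{-2}q_j,\qquad|\Lambda|^{-2}\le e^{-2c_1K/N}.$$
Uniformly for $m$ in the upper half-plane, $q_j(m)$ is bounded and
$$|q_{j-1}(m)-q_j(m)|\le C\big(|a_j-a_{j-1}|+|b_j-b_{j-1}|\big).$$
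Iterating over $\lfloor N/\sqrt K\rfloor$ sites gives, for large $K$ and $|j-k|\le\delta_0N$,
$$|q_j(m_j^+)|\le Ce^{-c_1\sqrt K}+C\sup_{|L|\le K^{-1/2}}\big(\operatorname{Var}_La+\operatorname{Var}_Lb\big),$$
where $L$ runs over subintervals of $[0,1]$. The variation function of a continuous function of bounded variation is uniformly continuous. So the right side tends to zero as $K\to\infty$, and $m_j^+$ is uniformly close to $\alpha_j$.

The recursion $m^-_{j+1}=a_{j+1}^2/(b_j-z-m_j^-)$ is treated in the same way, with the pairs $(a_{j+1},b_j)$. ∎
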